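# The number of local numerical solutions in optimal control of the obstacle problem: a dimension threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Optimal control; Variational inequality; Finite element method; Local solution; Mesh dependence

**Abstract.** Convergence theorems for optimal control of variational–hemivariational inequalities concern global solutions of a nonconvex discrete problem. We ask how many nearly optimal local solutions that problem has. We treat unconstrained distributed control of the obstacle problem with a tracking cost, discretized by linear elements on quasi-uniform meshes with a discrete maximum principle. The load is assumed to press the membrane onto the obstacle, and the optimal states to have a nonzero contact force and to lie below the target. For a class of Gaussian random loads, the mean number of these local solutions is bounded in one dimension, locally in the load and uniformly in the mesh size $h$. On every open set of such loads with positive probability, it is at least $h^{-c}$ in two dimensions and $\exp(h^{-c})$ in three. The lower bounds also hold, along a subsequence of meshes, for a Baire generic fixed load of class $C^k$. No regularity of the free boundary and no second-order condition are assumed.

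---

Han, Han, Migórski and Zhao [1] prove that numerical solutions of optimal control problems for variational–hemivariational inequalities accumulate at optimal pairs. Their numerical solutions are global minimizers of a nonconvex function, whereas algorithms generally find local minimizers. Their argument applies equally to local minimizers whose cost approaches the optimal value. It is therefore natural to ask how many of these there are, and whether the number is mesh independent.

For the obstacle problem, Mignot [2] identified a convex case. Meyer and Thoma [3] estimate the error of a suitable sequence of discrete local solutions under quadratic growth. Second-order conditions are studied in [4], a test for global optimality is given in [5], and nonuniqueness for certain data is proved in [6]. Local minima caused by discretization occur in the control of discontinuous differential equations [7] and through quadrature [8]. The closest counting result we know is statistical: the expected number of spurious minimizers of a nonsmooth empirical risk can grow at least polynomially with the sample size [9].

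In this paper we show that, already for the obstacle problem, the answer depends on the space dimension. Under the hypotheses below, the mean number is locally bounded for $d=1$ (Theorem 5) and diverges for $d=2,3$ (Theorem 9). The counting uses the area formula, as in the Kac–Rice method [10]. The main new estimate shows that a mean-zero random force lifts the membrane by an amount which, relative to the variance, diverges with the frequency cutoff when $d\ge2$.

**Preliminaries.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded open convex polytope, $V=H_0^1(\Omega)$ and $Q=L^2(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $Q$. The letters $c,C$ denote positive constants independent of $h$.

For an open set $D\subset\Omega$ and $e\in Q$, let $G_De\in H_0^1(D)$ solve $-\Delta G_De=e$ in $D$, and extend it by zero. If $e$ is bounded and nonnegative, then so is $G_De$; moreover, $G_De$ is continuous in $D$ and $-\Delta G_De\le e$ in all of $\Omega$. Boundary inequalities in the maximum principle are understood in the $H^1$ sense [11].

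Let $[v]_{x,s}$ be the mean of $v$ over the ball $B_s(x)$. If $v$ is continuous near $x$ and $-\Delta v\le C$ in $B_s(x)$, then
$$v(x)\le [v]_{x,s}+Cs^2. \tag{1}$$

We need two facts about a Gaussian measure $\gamma$ with Cameron–Martin space $\mathcal H$ (cf. [12, Chapter 2]). First, a continuous linear functional $L$ has standard deviation at least $|L(y)|/\|y\|_{\mathcal H}$ for every nonzero $y\in\mathcal H$. Second, for $y\in\mathcal H$ and Borel $\Theta\ge0$,
$$\int\Theta\,d\gamma=\int\Theta(f+y)\exp\Big(-\hat y(f)-\tfrac12\|y\|_{\mathcal H}^2\Big)\,d\gamma(f). \tag{2}$$
Here $\hat y$ depends linearly on $y$ and is a centered Gaussian variable with variance $\|y\|_{\mathcal H}^2$.

**Hypotheses.** We fix an integer $k\ge1$ and assume the following.

$(H_K)$ $K=\{v\in V\mid v\ge\psi\}$, where $\psi\in C^3(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$.

$(H_J)$ $J(u,p)=\frac12\|u-u_d\|^2+\frac\nu2\|p\|^2$, where $u_d\in C(\overline\Omega)$ and $\nu>0$.

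$(H_h)$ The mesh size $h$ runs through a sequence tending to zero. The space $V^h\subset V$ consists of linear elements on a shape-regular, quasi-uniform simplicial mesh. Its nodal basis satisfies $(\nabla\varphi_i,\nabla\varphi_j)\le0$ for $i\ne j$. We set $Q^h=V^h$ and $K^h=\{v^h\in V^h\mid v^h\ge\psi\text{ at the nodes}\}$.

$(H_\gamma)$ $\gamma$ is a Gaussian Borel measure on $C^1(\overline\Omega)$ with arbitrary mean. Every $y\in C_c^\infty(\Omega)$ belongs to $\mathcal H$, and $\|y\|_{\mathcal H}\le C\|y\|_{H^k}$.

This is the setting of [1] with $A=-\Delta$, $\Phi=\Psi=0$, $Q_{ad}=Q$, and $B$ the compact embedding of $Q$ in $V^*$. The sign condition in $(H_h)$ holds on nonobtuse meshes. An example for $(H_\gamma)$ is the restriction to $\Omega$ of a periodic Gaussian field on a larger cube with covariance $(I-\Delta)^{-k}$, $k\ge5$. We use $(H_\gamma)$ only in statements that mention $\gamma$.

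**The state inequality.** For $F\in Q$, let $u=S(F)$ be the solution of
$$u\in K,\qquad(\nabla u,\nabla(v-u))\ge(F,v-u)\quad\forall\,v\in K. \tag{3}$$
Define $S^h(F)$ in the same way with $K^h$ in place of $K$. The standard regularity and error estimates [13,14], with an inverse inequality for the last term, give
$$\|S(F)\|_{H^2}+h^{-1}\|S(F)-S^h(F)\|_{H^1}+h^{-1/2}\|S(F)-S^h(F)\|_{L^\infty}\le C(1+\|F\|). \tag{4}$$
The *contact force* $-\Delta u-F\in Q$ is nonnegative and vanishes on $\{u>\psi\}$. Monotonicity and the Poincaré inequality give a constant $C_P$ such that
$$\|S(F+e)-S(F)\|^2\le C_P\,(G_\Omega e,e), \tag{5}$$
and the same inequality holds for $S^h$.

We record the following form of the known pointwise convexity of $S$ (cf. [2]).

**Proposition 1.** *Let $u=S(F)$ and $G=G_{\{u>\psi\}}$. Then*
$$W_e:=S(F+e)-u-Ge\ge0\quad\forall\,e\in Q,$$
*and $W_e$ is superharmonic in $\{u>\psi\}$. The inequality also holds for $S^h$, with $G$ the Galerkin solution operator of $-\Delta$ on the span of the basis functions at non-contact nodes.*

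**Proof.** In $\{u>\psi\}$, the function $-\Delta W_e$ is the contact force of $S(F+e)$. On the contact set, $W_e=S(F+e)-\psi\ge0$. The maximum principle gives $W_e\ge0$. In the discrete case the same two facts hold at the nodes, and $(H_h)$ gives the discrete maximum principle. ■

**The optimal control problem.** For a load $f$, put $j_f(p)=J(S(f+p),p)$.

**Problem 2.** $\inf\{j_f(p)\mid p\in Q\}$.

A solution exists by [1, Theorem 3]. Let $u=S(f+p)$ and $\rho=u_d-u$. Expanding the squares and using (5), we obtain
$$j_f(p+e)\le j_f(p)+(\nu p-G\rho,e)-(\rho,W_e)+\frac\nu2\|e\|^2+\frac{C_P}2(G_\Omega e,e). \tag{6}$$
In particular, if $p$ is a local minimizer and $\rho\ge0$, then
$$\nu p=G\rho. \tag{7}$$

Let $\mathcal F$ be the set of loads $f\in C^1(\overline\Omega)$ such that

* $f+\Delta\psi<0$ on $\overline\Omega$;
* every optimal state of Problem 2 satisfies $u<u_d$ on $\overline\Omega$ and has a nonzero contact force.

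Thus the load presses the membrane onto the obstacle, and the controller tries to raise it. Optimal controls satisfy $\nu\|p\|^2\le\|S(f)-u_d\|^2$. Hence the second condition holds for all large $\nu$ if the uncontrolled state $S(f)$ satisfies it. For example, one can take $\psi=-1$, $u_d=1$, $f$ a sufficiently negative constant, and $\nu$ large. The results below hold for every $\nu>0$ and the corresponding set $\mathcal F$.

**Numerical approximation and its local solutions.** Put $j_f^h(p)=J(S^h(f+p),p)$.

**Problem 3.** $\inf\{j_f^h(p^h)\mid p^h\in Q^h\}$.

If $q\perp Q^h$, then $j_f^h(p^h+q)=j_f^h(p^h)+\frac\nu2\|q\|^2$. So $j_f^h$ has the same local minimizers on $Q^h$ as on $Q$, and we may work on $Q$. Formulas (6) and (7) hold for $j_f^h$ as well.

The complementarity conditions cover $Q$ by at most $2^{\dim V^h}$ closed convex polyhedra, called *cells*, on each of which $p\mapsto S^h(f+p)$ is affine. On a cell, $j_f^h$ is a strongly convex quadratic. Thus each cell contains at most one local solution, and all local solutions are strict (cf. [15]). Define
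$$N^h(f)=\#\big\{\text{local solutions }p^h\text{ of Problem 3}\ \big|\ j_f^h(p^h)<\min j_f^h+h^{1/4}\big\}.$$
Strict local minimizers in finite dimensions persist under small perturbations, so $N^h$ is lower semicontinuous.

**Proposition 4.** *(i) For fixed $f$, every sequence of local solutions counted by $N^h(f)$, with $h\to0$, has a subsequence converging in $Q$ to a solution of Problem 2.*

*(ii) The set $\mathcal F$ is open in $C^1(\overline\Omega)$. For each $f_0\in\mathcal F$ there is $\delta>0$ such that $S^h(f+p)\le u_d$ whenever $h<\delta$, $\|f-f_0\|<\delta$ and $j_f^h(p)\le\min j_f^h+\delta$.*

**Proof.** By (4), $|j_f^h(p)-j_f(p)|\le Ch$ for bounded $f$ and $p$. Controls of bounded cost are bounded, so
$$|\min j_f^h-\min j_f|\le Ch. \tag{8}$$

Let $f_n\to f_0$ in $Q$. Let $p_n$ minimize either $j_{f_n}$ or $j_{f_n}^{h_n}$, with $h_n\to0$, up to an error tending to zero. By (4), (5) and (8), $\{p_n\}$ is a minimizing sequence for $j_{f_0}$. As in [1], a subsequence converges weakly to a solution $p$ of Problem 2. The states converge in $Q$ by (5), and hence uniformly by (4). Convergence of the costs then gives $\|p_n\|\to\|p\|$, so $p_n\to p$. This proves (i).

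The contact force vanishes exactly when $G_\Omega(f+p)\ge\psi$, which is a closed condition. Together with the uniform convergence of the states, this proves (ii) by contradiction. ■

We first treat one dimension.

**Theorem 5.** *Let $d=1$ and let the stated hypotheses hold. Every $f_0\in\mathcal F$ has a neighborhood $U$ in $C^1(\overline\Omega)$ such that*
$$\sup_h\int_UN^h\,d\gamma<\infty.$$

**Proof.** Take a ball $U$ around $f_0$ on which Proposition 4(ii) applies and $g:=f+\psi''\le-c$. It suffices to consider small $h$. Let $p$ be a local solution counted by $N^h(f)$, with $f\in U$ and state $u$. Let $w$ be $u$ minus the nodal interpolant of $\psi$, and call the components of $\{w>0\}$ *gaps*.

On a gap $D$, formula (7) reads $\nu p=G_D^h(u_d-u)$, where $G_D^he$ is the nodal interpolant of $G_De$. Thus $0\le p\le C|D|^2$ on $D$, and $p=0$ outside the gaps.

At an interior node $x_i$, the jump of $w'$ is at most $-(g+p,\varphi_i)$, with equality at non-contact nodes. At a contact node, $w'(x_i-)\le0\le w'(x_i+)$. Hence all jumps are $O(h)$, and
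$$|w'(x_i\pm)|\le Ch\quad\text{at every contact node}. \tag{9}$$

All gaps have length at least some fixed $\ell_0>0$. For a gap joining $\partial\Omega$ to a contact node, this follows from $|w'|\le C$ and $w=-\psi>0$ on $\partial\Omega$. On a short gap between two contact nodes we would have $g+p<0$. Then $w$ would be convex there with zero end values, which is impossible.

Let $n$ be the number of gap endpoints in $\Omega$, counted separately for each gap. Then $n$ is uniformly bounded, and at most $(C/h)^n$ contact sets have a given $n$. Fix one such contact set. On each gap, the state equation and (7) give
$$w=w_D+T_D^hf,\qquad T_D^h=G_D^h\big(I+\nu^{-1}(G_D^h)^2\big)^{-1},$$
where $w_D$ is independent of $f$. So the contact set determines a single candidate solution. Its $n$ one-sided slopes at the gap endpoints form an affine function $X(f)\in\mathbb R^n$. By (9), the candidate can be counted only if $|X(f)|\le Ch$.

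We claim that $X$ has a uniformly bounded density. The operator $T_D=G_D(I+\nu^{-1}G_D^2)^{-1}$ maps $L^2(D)$ onto $H^2(D)\cap H_0^1(D)$. By density, there are two functions in $C_c^\infty(D)$ whose images have end slopes $(1,0)$ and $(0,1)$. Their dilates give nearly the same slopes on intervals of nearby length, so finitely many pairs serve for all lengths in $[\ell_0,|\Omega|]$. Moreover, $G_D^h-G_D$, and hence $T_D^h-T_D$, has norm $O(h^{1/2})$ from $L^2(D)$ to $W^{1,\infty}(D)$.

Taking linear combinations, we obtain $y_1,\dots,y_n$ with $\|y_i\|_{\mathcal H}\le C$ which the linear part of $X$ maps to the standard basis of $\mathbb R^n$. The covariance of the Gaussian vector $X$ is therefore at least $cI$, proving the claim.

Each contact set thus contributes at most $Ch^n$ to $\int_UN^h\,d\gamma$. Summation completes the proof. ■

**Growth of the number of local solutions.** From now on, $d\in\{2,3\}$. Fix $f\in\mathcal F$ and an optimal pair $(\bar u,\bar p)$. Write
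$$w=\bar u-\psi,\quad D=\{w>0\},\quad\Gamma=\Omega\cap\partial D,\quad G=G_D,\quad\rho=u_d-\bar u,\quad g=f+\Delta\psi.$$
Choose $c_0>0$ with $g\le-2c_0$. The contact set $\Omega\setminus D$ is compact and has positive measure. By (7),
$$\bar p=\nu^{-1}G\rho,\qquad 0\le\bar p\le C,\qquad-\Delta w=(g+\bar p)1_D. \tag{10}$$

The next lemma replaces the Hopf lemma, which would require regularity of $\Gamma$. The growth and nondegeneracy arguments for $w$ in its proof are classical [16].

**Lemma 6.** *The set $\Gamma$ has measure zero. There is $c_1>0$ such that*
$$[G1_{B_{2R}(x_0)}]_{x_0,2s}\ge c_1sR\qquad\forall\,x_0\in\Gamma,\quad 0<R\le c_1,\quad 0<s\le c_1R. \tag{11}$$

**Proof.** Translate $x_0$ to the origin, and let $s\le R$ be small. All constants below are independent of $x_0$. We have $w\ge0$, $w(0)=0$ and $|\Delta w|\le C$. Hence $w\in C^1(\Omega)$ and $\nabla w=0$ outside $D$. The Harnack inequality and the interior gradient estimate give
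$$|\nabla w|\le CR\quad\text{in }B_{2R}. \tag{12}$$

We construct $v\in H^1(B_{2R})$, vanishing on $\Gamma$ and continuous in $D$, and a point $x_1\in D\cap B_s$ such that
$$v\le C_1R\ \text{ and }\ -\Delta v\le C\ \text{ in }D\cap B_{2R},\qquad v(x_1)\ge cs. \tag{13}$$

*Case 1: $\bar p(x_1)>c_0$ for some $x_1\in D\cap B_s$.* Then $v=R\bar p$ satisfies (13). Applying (1) to $\bar p$ gives $c_0\le Cs^{-d}|D\cap B_{2s}|+Cs^2$, so $|D\cap B_{2s}|\ge cs^d$.

*Case 2: $\bar p\le c_0$ in $D\cap B_s$.* Then $\Delta w\ge c_0$ there. Apply the maximum principle to $w-c_0|x-x'|^2/(2d)$, with $x'\in D$, and let $x'\to0$. This gives a unit vector $\xi$ with $w(s\xi)\ge c_0s^2/(2d)$. By (12) with $R=s$, we again have $|D\cap B_{2s}|\ge cs^d$.

The mean value theorem gives $x_1=t\xi$, $0<t<s$, with $\xi\cdot\nabla w(x_1)\ge c_0s/(2d)$. In particular, $x_1\in D$. Put
$$v=\xi\cdot\nabla w+\tfrac12(\xi\cdot x)\,\bar p.$$
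The second term is nonnegative at $x_1$. It also cancels the possibly unbounded term $\xi\cdot\nabla\bar p$ in the equation for $\xi\cdot\nabla w$. Indeed, by (10),
$$-\Delta v=\xi\cdot\nabla g+\frac1{2\nu}(\xi\cdot x)\rho\quad\text{in }D.$$
Together with (12), this proves (13).

In both cases $|D\cap B_{2s}|\ge cs^d$. Thus $\Gamma$ has no density point, and $|\Gamma|=0$.

Let $\tau=G1_{B_{2R}}$. Choose a smooth $\eta\ge0$ with $\eta=0$ in $B_R$, $\eta=1$ near $\partial B_{2R}$, and $|\Delta\eta|\le CR^{-2}$. The function $v-C_1R\eta$ is nonpositive on the boundary of $D\cap B_{2R}$, and $-\Delta(v-C_1R\eta)\le C/R$ inside. Hence $v-C_1R\eta\le C\tau/R$ there, and $\tau(x_1)\ge csR$. Since $\tau\ge0$ and $-\Delta\tau\le1$, inequality (1) gives
$$[\tau]_{0,2s}\ge2^{-d}[\tau]_{x_1,s}\ge2^{-d}(csR-s^2).$$
This proves (11) for sufficiently small $c_1$. ■

We now introduce the random forces. Put
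$$\sigma=h^{1/2},\qquad r=h^{1/(2k+8)},\qquad\Lambda=\begin{cases}\log(1/r),&d=2,\\ 1/r,&d=3.\end{cases}$$
Fix a nonnegative $b\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and let $b_i(x)=b(x/r-i)$ for $i\in\mathbb Z^d$. Let $\omega\Subset\Omega$ be a finite union of open cubes with rational vertices. Define
$$E=\operatorname{span}\{b_i\mid\operatorname{supp}b_i\subset\omega\},\qquad m=\dim E\le|\omega|r^{-d}.$$
Let $M$ be the symmetric operator on $E$ given by $(Me,e)=C_P\nu^{-1}(G_\Omega e,e)$. Then $0\le M\le CI$.

Near the origin, $b=1$ and its other translates vanish. So the Gram matrix of the $b_i$ is at least $cr^dI$. Bounding the Green function of $\Omega$ by the fundamental solution (plus a constant if $d=2$) gives $(G_\Omega b_i,b_i)\le Cr^{2d}\Lambda$. Consequently,
$$\operatorname{tr}M\le C_2|\omega|\Lambda, \tag{14}$$
with $C_2$ independent of $\omega$. Since $\sigma r^{-2}=r^{k+2}$, scaling also gives
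$$y\in E,\quad\|y\|\le\sigma r^{-2}\quad\Longrightarrow\quad\|y\|_{H^k}\le Cr^2,\quad\|y\|_{C^k}\le Cr^{1/2}. \tag{15}$$

Under the centered Gaussian law on $E$ with covariance $\sigma^2I$, the ball
$$\mathcal B=\{e\in E\mid\|e\|\le2\sigma\sqrt m\}$$
has probability at least $3/4$. Let $\mathbb E$ denote expectation under this law conditioned on $\mathcal B$. Let $W_e$ be as in Proposition 1, with $F=f+\bar p$.

**Lemma 7.** *There is $c_2>0$, independent of $\omega$, such that for each $\omega\supset\Gamma$ and all sufficiently small $h$,*
$$\mathbb E(\rho,W_e)\ge c_2\sigma^2\Lambda.$$

**Proof.** Fix $x_0\in\Gamma$. Put $s=\varepsilon\sigma\sqrt\Lambda$, with $\varepsilon\in(0,1)$ to be chosen, and define $L(e)=[Ge]_{x_0,2s}$ on $E$. For small $h$ we have $s\le c_1r$. We first show that
$$\|L\|\ge cs\sqrt\Lambda. \tag{16}$$

For $r\le R\le\sqrt r$, let $e_R$ be the sum of those $b_i$ whose supports meet $B_{2R}(x_0)$. Then
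$$1_{B_{2R}(x_0)}\le e_R\le1_{B_{6R}(x_0)}.$$
For small $h$, uniformly in $x_0$, we have $e_R\in E$, and (11) gives $L(e_R)\ge c_1sR$.

If $d=3$, then (16) follows from $\|e_r\|\le Cr^{3/2}$. If $d=2$, take $e=\sum_RR^{-1}e_R$, summed over $R=r,2r,4r,\dots$ up to $\sqrt r$. Then $L(e)\ge cs\Lambda$ and $0\le e(x)\le C/\max\{r,|x-x_0|\}$. Thus $\|e\|^2\le C\Lambda$, and (16) follows again.

Before conditioning, the event $|L(e)|\ge\sigma\|L\|/2$ has probability greater than $1/2$. Its intersection with $\mathcal B$ therefore has probability at least $1/4$. By symmetry,
$$\mathbb E\,L(e)^+\ge\sigma\|L\|/16. \tag{17}$$

Put $u_e=S(f+\bar p+e)$ and $\overline W=\mathbb EW_e$. Since $\mathbb Ee=0$, the continuous function $\overline W+w=\mathbb E(u_e-\psi)$ satisfies
$$-\Delta(\overline W+w)\ge g+\bar p\ge-C.$$
Proposition 1 gives $u_e-\psi\ge\max\{0,Ge\}$. We apply (1) to $-(\overline W+w)$ and use (16) and (17) to obtain
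$$\overline W(x_0)\ge\mathbb E\,L(e)^+-Cs^2\ge(c\varepsilon-C\varepsilon^2)\sigma^2\Lambda.$$
These constants do not depend on $x_0$, $\omega$ or $\varepsilon$. A fixed small $\varepsilon$ gives $\overline W\ge c\sigma^2\Lambda$ on $\Gamma$.

Let $\zeta\in V$ be the capacitary potential of $\Omega\setminus D$. It satisfies $0\le\zeta\le1$, equals one on $\Omega\setminus D$, and is harmonic in $D$. Also $\int_D\zeta>0$, because $1_{\Omega\setminus D}\notin V$. Since $\overline W$ is nonnegative and superharmonic in $D$, the maximum principle gives $\overline W\ge c\sigma^2\Lambda\zeta$ in $D$. The assertion follows from $\min\rho>0$. ■

Let $\mu_\omega^h$ be the centered Gaussian measure on $E$ with covariance $\sigma^2(I+M)$, restricted to $\{\|y\|\le\sigma r^{-2}\}$ without renormalization. Its mass is at most one, and for given $\omega$ it does not depend on $f$.

**Proposition 8.** *For every $f\in\mathcal F$ there are $\omega$ and $c>0$ such that, for all sufficiently small $h$,*
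$$\int N^h(f+y)\,d\mu_\omega^h(y)\ge\exp(c\Lambda). \tag{18}$$

**Proof.** Since $\Gamma$ is compact and null, we can choose $\omega\supset\Gamma$ with $4\nu C_2|\omega|\le c_2$. For $e\in E$, define
$$\phi(e)=\min_{q\perp E}j_f^h(\bar p+e+q)-\min j_f^h\ \ge0.$$
Taking $q=0$ and using (4) and (6)–(8), we find
$$\phi(e)\le\frac\nu2((I+M)e,e)-(\rho,W_e)+Ch\qquad\forall\,e\in\mathcal B. \tag{19}$$
In particular, $\phi\le C\sigma^2r^{-d}$ on $\mathcal B$, and this bound tends to zero.

The minimization over $q$ can be restricted to the finite dimensional space $V^h+E+\mathbb R\bar p$. If we also restrict $\bar p+e+q$ to one cell, we obtain an extended-valued function $\phi_P$ for which $\phi_P-\frac\nu2\|\cdot\|^2$ is convex. It is piecewise linear-quadratic, because partial minimization preserves this property for convex functions that are bounded below [17, 11.32].

The function $\phi$ is the minimum of finitely many $\phi_P$. Remove the boundaries of their pieces, and the sets on which two distinct polynomials representing these pieces agree. On the remaining open set $E_0$ of full measure, $\phi$ is locally quadratic with Hessian at least $\nu I$. Hence
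$$T:=\nu^{-1}\nabla\phi\quad\text{satisfies}\quad\det T'\ge1\ \text{ on }E_0. \tag{20}$$

Fix $e\in\mathcal B\cap E_0$, put $y=T(e)$, and let $p=\bar p+e+q$ attain the minimum defining $\phi(e)$. By Proposition 4(ii), $S^h(f+p)\le u_d$. The discrete form of (6) at $p$ therefore gives a linear functional $l$ with
$$0\le\phi(e+x)\le\phi(e)+l(x)+\frac\nu2((I+M)x,x)\qquad\forall\,x\in E.$$
Since $\phi$ is differentiable at $e$, we must have $l=\nu(y,\cdot)$. The choice $x=-(I+M)^{-1}y$ yields
$$\frac\nu2((I+M)^{-1}y,y)\le\phi(e). \tag{21}$$
Thus $\|y\|\le C\sigma r^{-d/2}\le\sigma r^{-2}$ for small $h$.

Next we show that $p-y$ is counted by $N^h(f+y)$. For $p'$ near $p$, let $e'$ be the orthogonal projection of $p'-\bar p$ on $E$. Since $\phi$ is convex near $e$,
$$j_f^h(p')-j_f^h(p)\ge\phi(e')-\phi(e)\ge\nu(y,p'-p).$$
On the other hand, for all $p'\in Q$,
$$j_{f+y}^h(p'-y)=j_f^h(p')-\nu(y,p')+\frac\nu2\|y\|^2.$$
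So $p-y$ is a local solution for the load $f+y$. Since $\sigma r^{-2}\le h^{3/10}$, its cost exceeds the minimum by at most
$$\phi(e)+C\|y\|\le Ch^{3/10}<h^{1/4}.$$
Different points $e$ give different points $p$. Therefore
$$N^h(f+y)\ge\#\{e\in\mathcal B\cap E_0\mid T(e)=y\}.$$

We apply the area formula to $T$ and use (20), (21) and $\det(I+M)\le\exp(\operatorname{tr}M)$. This gives
$$\int N^h(f+y)\,d\mu_\omega^h(y)\ge\frac{\exp(-\frac12\operatorname{tr}M)}{(2\pi\sigma^2)^{m/2}}\int_{\mathcal B}\exp\Big(-\frac{\phi(e)}{\nu\sigma^2}\Big)\,de.$$
By (19) and $\sigma^2=h$, the right side is at least
$$\frac34\exp\big(-\tfrac12\operatorname{tr}M-C\big)\ \mathbb E\exp\Big(\frac{(\rho,W_e)}{\nu\sigma^2}-\frac{(Me,e)}{2\sigma^2}\Big).$$
Now use Jensen's inequality, Lemma 7, and $\mathbb E(Me,e)\le\frac43\sigma^2\operatorname{tr}M$. By (14) and the choice of $\omega$, we obtain the lower bound
$$\frac34\exp\Big(\frac{c_2\Lambda}\nu-2\operatorname{tr}M-C\Big)\ge\frac34\exp\Big(\frac{c_2\Lambda}{2\nu}-C\Big).$$
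Since $\Lambda\to\infty$, this proves (18). ■

It remains to pass from perturbations depending on $h$ to a fixed law and to fixed loads. For $c>0$, put
$$\kappa_c(h)=\begin{cases}h^{-c},&d=2,\\ \exp\big(c\,h^{-1/(2k+8)}\big),&d=3.\end{cases}$$

**Theorem 9.** *Let $d\in\{2,3\}$, and assume $(H_K)$, $(H_J)$ and $(H_h)$.*

*(i) Assume also $(H_\gamma)$. For every open set $U\subset\mathcal F$ with $\gamma(U)>0$, there is $c>0$ such that*
$$\int_UN^h\,d\gamma\ge\kappa_c(h)\quad\text{for all sufficiently small }h.$$

*(ii) For every $f\in\mathcal F\cap C^k(\overline\Omega)$ outside a meager subset of $C^k(\overline\Omega)$, there is $c>0$ such that $N^h(f)\ge\kappa_c(h)$ for infinitely many $h$.*

**Proof.** Up to the value of $c$, the quantity $\exp(c\Lambda)$ equals $\kappa_c(h)$.

(i) Let $U_{\omega,n}$ consist of those $f\in U$ such that, for all $h<1/n$, we have $f+\operatorname{supp}\mu_\omega^h\subset U$ and (18) holds with $c=1/n$. These countably many Borel sets cover $U$, by (15) and Proposition 8. Fix one of positive measure.

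Choose an $\mathcal H$-orthonormal basis $y_1,\dots,y_m$ of $E$, and put $Z=(\hat y_1,\dots,\hat y_m)$. By $(H_\gamma)$ and (15), every $y\in\operatorname{supp}\mu_\omega^h$ satisfies
$$\|y\|_{\mathcal H}\le Cr^2,\qquad|\hat y(f)|\le Cr^2|Z(f)|.$$
Moreover, $\int r^4|Z|^2\,d\gamma=r^4m\to0$. Hence there are sets $Y^h$ with $\gamma(Y^h)\to1$ on which the exponential factor in (2) is at least $1/2$, simultaneously for all such $y$.

Apply (2) to $\Theta=1_UN^h$ and integrate with respect to $\mu_\omega^h$. For small $h$ we get
$$\int_UN^h\,d\gamma\ge\frac12\int_{U_{\omega,n}\cap Y^h}\int N^h(f+y)\,d\mu_\omega^h(y)\,d\gamma(f)\ge\frac14\gamma(U_{\omega,n})\exp(\Lambda/n).$$
This proves (i).

(ii) Since $N^h$ is integer valued and lower semicontinuous, the sets
$$O_{n,l}=\bigcup_{h<1/l}\big\{f\in C^k(\overline\Omega)\mid N^h(f)\ge\exp(\Lambda/n)\big\},\qquad n,l\in\mathbb N,$$
are open. The union of their boundaries is therefore meager.

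Let $f\in\mathcal F\cap C^k(\overline\Omega)$ lie outside this union, and choose $n$ such that (18) holds with $c=1/n$. By (15), for every small $h$ there is $y$ with $\|y\|_{C^k}\le Cr^{1/2}$ and $N^h(f+y)\ge\exp(\Lambda/n)$. Thus $f\in\overline{O_{n,l}}$ for every $l$. Since $f$ lies on none of the boundaries, $f\in O_{n,l}$ for every $l$. ■

We close with some comments on the scope of the results. By Proposition 4, the local solutions in Theorem 9(ii) accumulate only at globally optimal controls. Restricting the search to a fixed neighborhood of the optimal set therefore does not remove them. Some condition on the target is needed: if $\psi$ is constant and $u_d\le\psi$, then Proposition 1 makes $j_f^h$ strictly convex, as in [2], and $N^h=1$ in every dimension. We do not claim that the exponents in Theorem 9 are sharp. For $d=2,3$ our only upper bound is $N^h\le2^{Ch^{-d}}$, and we do not prove that $N^h\to\infty$ almost surely or in probability.

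## References

[1] D. Han, W. Han, S. Migórski, J. Zhao, Convergence analysis of numerical solutions for optimal control of variational–hemivariational inequalities, Appl. Math. Lett. 105 (2020) 106327.

[2] F. Mignot, Contrôle dans les inéquations variationelles elliptiques, J. Funct. Anal. 22 (1976) 130–185.

[3] C. Meyer, O. Thoma, A priori finite element error analysis for optimal control of the obstacle problem, SIAM J. Numer. Anal. 51 (2013) 605–628.

[4] C. Christof, G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem, arXiv:1906.09065.

[5] A. Ahmad Ali, K. Deckelnick, M. Hinze, Global minima for optimal control of the obstacle problem, ESAIM Control Optim. Calc. Var. 26 (2020) 64.

[6] C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

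[7] D.E. Stewart, M. Anitescu, Optimal control of systems with discontinuous differential equations, Numer. Math. 114 (2010) 653–695.

[8] A. Autran, Quadrature-induced local minima in structure-preserving Lotka–Volterra control, arXiv:2611.20131.

[9] P. Wang, M. Díaz, L. Jiang, Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization, arXiv:2611.01384.

[10] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[11] D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, Berlin, 2001.

[12] V.I. Bogachev, Gaussian Measures, AMS, Providence, 1998.

[13] J.-F. Rodrigues, Obstacle Problems in Mathematical Physics, North-Holland, Amsterdam, 1987.

[14] R.S. Falk, Error estimates for the approximation of a class of variational inequalities, Math. Comp. 28 (1974) 963–971.

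[15] Y. Cui, T.-H. Chang, M. Hong, J.-S. Pang, A study of piecewise linear-quadratic programs, arXiv:1709.05758.

[16] L.A. Caffarelli, The obstacle problem revisited, J. Fourier Anal. Appl. 4 (1998) 383–402.

[17] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
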